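\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,algorithm,algorithmic,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hJ}{\hat{J}}
\newcommand{\epsg}{\epsilon_g}
\newcommand{\epsR}{\epsilon_R}
\newcommand{\rc}{\mathrm{rc}}
\DeclareMathOperator{\tr}{tr}

\title{Near-optimal complexity bounds for implicitly constrained
least squares with many or uncertain loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

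\begin{document}
\maketitle

\begin{abstract}
Inverse problems with many experiments and design problems with random forcing
are least-squares problems constrained by a partial differential equation
(PDE) whose right-hand side, the load, takes many values. Known bounds on the
number of PDE solves are quadratic in the inverse gradient tolerance for a
single load, but cubic if they are to be independent of the number of loads.

In this paper, we show that the quadratic order can be retained. We assume
that the constraint is linear in the state, that the second moment matrix of
the load is known, and that the usual Lipschitz condition is complemented by
one in Frobenius norm. A randomized regularization method that superposes
loads then finds, with probability $9/10$, a residual below $\epsR$ or a scaled
gradient below $\epsg$ in $\cO(\epsg^{-2}\log\epsR^{-1})$ solves. This bound
holds up to a factor $\sqrt{\log\epsg^{-1}}$, which disappears for flat or
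mildly decaying spectra. Apart from that factor, we prove a matching lower
bound for all randomized methods in high dimension. We also prove that the
order $\epsg^{-3}\log\epsR^{-1}$ is unavoidable without superposition, and
without the Frobenius condition. For the identification of a diffusion
coefficient, that condition holds independently of the mesh whenever the
control norm dominates the $L^\infty$ norm.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In many applications of PDE-constrained optimization, the governing equation
must be solved for more than one right-hand side. Seismic and electrical
imaging fit one coefficient to the data of a large number of
experiments~\cite{HCH,RDA}, while robust design optimizes a structure against
random forces. We refer to these right-hand sides as \emph{loads}. Once the
state is eliminated, the constraint becomes implicit, and an exact gradient
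costs one state solve and one adjoint solve per load.

Worst-case complexity was brought to implicitly constrained least squares by
Onwunta and Royer~\cite{OR}. Using a criterion of Cartis, Gould and
Toint~\cite{CGT}, they showed that a regularization method reaches a residual
below $\epsR$ or a scaled gradient below $\epsg$ in
$\cO(\epsg^{-2}\log\epsR^{-1})$ solves. Their problem is deterministic, a
setting in which related lower bounds are available~\cite{CDHS,YG,YFL}. They
raise the question of whether the least-squares structure is of any benefit
when the constraints are implicit, and they leave uncertain constraints for
future work.

With $d$ loads, the bound of~\cite{OR} is multiplied by $d$. This factor can be
reduced by sampling, as in stochastic Levenberg-Marquardt methods~\cite{BDKR}.
The best guarantees come from recursive variance reduction, which finds a
gradient of norm $\epsilon$ with
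$\cO(\min\{d+\sqrt{d}\,\epsilon^{-2},\epsilon^{-3}\})$ sample
gradients~\cite{SPIDER,PAGE}. Both orders are optimal for generic stochastic
objectives~\cite{ACDFSW,PTJ}. Meanwhile, practitioners use \emph{simultaneous
sources}, that is, they solve the PDE for random combinations of the
loads~\cite{HCH,RDA}, possibly together with a few optimized
ones~\cite{ASK}. To our knowledge, no analysis of this technique improves on the
generic rates for nonconvex problems.

In this paper, we determine the number of solves required by such problems,
when the constraint is linear in the state and the load has a known second
moment matrix. The answer depends on a Lipschitz constant $\nu\ge1$ measured in
Frobenius norm. With the usual Lipschitz constant and the initial value
bounded by absolute constants, and with no restriction on the dimension, it is
\begin{equation}
\label{eq:headline}
  \min\{\nu,\epsg^{-1}\}\;\epsg^{-2}\,\log\epsR^{-1}.
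\end{equation}
The lower bound holds for every randomized method. The upper bound holds up to
a factor $\sqrt{\log\epsg^{-1}}$ in general, and up to a constant when the
spectrum of the second moment matrix is flat or decays slightly faster than
summability requires. For bounded $\nu$, an arbitrary distribution of loads
therefore costs essentially as much as a single load. On the same class of
problems, we show that a method that handles one scenario at a time needs
$\Omega(\epsg^{-3}\log\epsR^{-1})$ solves. Superposition, which is available
because the objective is a sum of squares, thus yields a polynomial gain.

Our method draws on earlier ideas. Recursive gradient differences come
from~\cite{SPIDER,ZXG}. Treating a dominant subspace exactly and the remainder
by Hutchinson's estimator~\cite{Hut} is the principle of Hutch++~\cite{MMMW}.
Our dyadic schedule is the one used by Woodruff, Zhang and Zhang~\cite{WZZ} to
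track the trace of a slowly varying matrix; see also~\cite{DM}. Here a gradient
consists of as many traces as there are controls, and the sequence of matrices
is driven by the estimation errors. We show that one fixed deflation serves all
these traces at once, and that the errors are paid for by the decrease in the
objective. Our lower bounds use a chain of hidden directions~\cite{CDHS}, each
spread thinly over all scenarios as in~\cite{PTJ}, together with Gaussian
conditioning~\cite{SER,WZZ}. Unlike those of~\cite{ACDFSW,PTJ}, they cover
methods that solve for arbitrary right-hand sides.

Section~\ref{sec:setup} describes the problem and the method.
Upper bounds are established in Section~\ref{sec:wcc}, which ends with an
extension to nonlinear constraints that depend smoothly on random parameters.
Section~\ref{sec:lower} contains the lower bounds. We verify our assumptions on
an elliptic problem in Section~\ref{sec:ex}, and conclude in
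Section~\ref{sec:conc}.

\section{Least-squares optimization with uncertain implicit constraints}
\label{sec:setup}

Let $u\in\R^n$ be a control and $\xi\in\R^d$ a random vector, and let the state
$y(u,\xi)$ be defined by a constraint $c(y,u,\xi)=0$. We consider the reduced
problem
\begin{equation}
\label{eq:pb}
  \min_{u\in\R^n}\ \hJ(u):=\E\,\hJ(u,\xi),\qquad
  \hJ(u,\xi):=\tfrac12\|R(y(u,\xi),u,\xi)\|^2 .
\end{equation}
We write $\|\hat R(u)\|:=(2\hJ(u))^{1/2}$ for the root mean square residual.
As in~\cite{CGT,OR}, we look for a point such that
\begin{equation}
\label{eq:epspt}
  \|\hat R(u)\|\le\epsR\quad\mbox{or}\quad
  \|\nabla\hJ(u)\|\le\epsg\|\hat R(u)\|,
\end{equation}
where $\epsR,\epsg>0$. Throughout, $\|\cdot\|$ denotes the Euclidean or
spectral norm, and $\|\cdot\|_F$ the Frobenius norm.

\subsection{Adjoint formula and superposition of loads}
\label{subsec:adj}

Except in Corollary~\ref{co:nonlinear}, our problems have the form
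\begin{equation}
\label{eq:linear}
  c(y,u,\xi)=A(u)y-B\xi,\qquad
  R(y,u,\xi)=\begin{bmatrix}Py-Z\xi\\ \varrho(u)\end{bmatrix},
\end{equation}
where $B$, $P$, $Z$ are fixed matrices and $\varrho$ is a known regularization
residual. Typically, $\xi$ is a pair formed by a source and the corresponding
data, which are extracted by $B$ and $Z$. Its distribution may be uniform over
a list of experiments, or continuous. Setting
\[
  T(u):=PA(u)^{-1}B-Z,\qquad M(u):=T(u)^\T T(u),\qquad
  J_\varrho(u):=\tfrac12\|\varrho(u)\|^2,
\]
we have $\hJ(u,\xi)=\frac12\xi^\T M(u)\xi+J_\varrho(u)$. For any vector $\xi$,
the \emph{sample gradient} $\nabla\hJ(u,\xi)$ is given by
\[
  A(u)y=B\xi,\qquad A(u)^\T p=-P^\T(Py-Z\xi),\qquad
  \partial_m\hJ(u,\xi)=p^\T\partial_mA(u)\,y+\partial_mJ_\varrho(u).
\]
It costs one state solve and one adjoint solve.

\begin{assumption}
\label{as:L}
The maps $A$ and $\varrho$ are continuously differentiable, and $A(u)$ is
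invertible for all $u$. The matrix $\Sigma:=\E\,\xi\xi^\T$ is known, and
$\tr\Sigma=1$. For every unit vector $w$, the gradient of $\hJ(\cdot,w)$ is
$L$-Lipschitz continuous.
\end{assumption}

The condition on the trace is a normalization, achieved by scaling $B$ and $Z$.
To state our second assumption, consider a linear map
$\cB[h]=\sum_mh_mB_m$ with matrix values, and define its row-column norm
\[
  \|\cB\|_\rc:=\max\Big\{\big\|\textstyle\sum_mB_m^\T B_m\big\|,\
  \big\|\sum_mB_mB_m^\T\big\|\Big\}^{1/2}.
\]
This is the largest Frobenius norm of the maps $h\mapsto\cB[h]w$ and
$h\mapsto\cB[h]^\T w$ over unit vectors $w$. It follows that, for matrices
$X,Y,U$ and vectors $g,h$,
\begin{equation}
\label{eq:rc}
\begin{gathered}
  \|\cB[h]\|\le\|\cB\|_\rc\|h\|,\qquad
  \|h\mapsto(g^\T h)X\|_\rc=\|g\|\|X\|,\\
  \|h\mapsto X\cB[Uh]Y\|_\rc\le\|X\|\|U\|\|Y\|\|\cB\|_\rc .
\end{gathered}
\end{equation}

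\begin{assumption}
\label{as:nu}
There exists $\nu>0$ such that $\|M'(u)-M'(u')\|_\rc\le\nu\|u-u'\|$ for all
$u,u'$.
\end{assumption}

In other words, for every unit vector $w$, the Jacobian of $u\mapsto M(u)w$ is
$\nu$-Lipschitz continuous in Frobenius norm. We verify this property on an
example in Section~\ref{sec:ex}.

The objective depends on the distribution of $\xi$ only through $\Sigma$. We
are thus free to solve for loads that never occur. Let
$\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, with
orthonormal eigenvectors $\phi_k$, and set $\lambda_k=0$, $\phi_k=0$ for $k>d$.
Computing them requires no solve. Given two controls, we let
\[
  F(w):=\big(\tfrac12\,w^\T(\partial_mM(u)-\partial_mM(u'))\,w\big)_{m=1}^n,
\]
which is obtained from two sample gradients. Algorithm~\ref{alg:inc} uses $F$ to
estimate $\nabla\hJ(u)-\nabla\hJ(u')$.

\begin{algorithm}[ht!]
\caption{Gradient increment by deflated superposition}
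\label{alg:inc}
\begin{algorithmic}[1]
\REQUIRE Controls $u,u'$; level $i\ge0$, with $N=2^i$.
\STATE For $t=1,\dots,N$, form $\xi_t=\sum_{k>N}\pm\sqrt{\lambda_k}\,\phi_k$
with independent uniform signs.
\STATE Return
\[
  \Delta_i(u,u')=\nabla J_\varrho(u)-\nabla J_\varrho(u')
  +\sum_{k\le N}\lambda_kF(\phi_k)+\frac1N\sum_{t=1}^NF(\xi_t).
\]
\end{algorithmic}
\end{algorithm}

\subsection{Algorithmic framework}
\label{subsec:algo}

Our method, stated as Algorithm~\ref{alg:main}, is a quadratic regularization
scheme organized in \emph{epochs} of $q$ iterations. Each epoch starts from a
sampled gradient. Within an epoch, cheap increments are used between consecutive
iterates, and more accurate ones between distant iterates.

\begin{algorithm}[ht!]
\caption{Regularization method with dyadic gradient updates}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Initial point $u_0$; $\gamma=2L$; a power of two $q\ge2$; a multiple
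$K$ of $q$; a sample size $N_0$; levels $i(j)$ for $0\le j<\log_2q$.
\FOR{$k=0,\dots,K-1$}
\IF{$q$ divides $k$}
\STATE Let $g_k$ be the mean of $N_0$ independent sample gradients at $u_k$.
\ELSE
\STATE Let $2^j$ be the largest power of two dividing $k$, and set
$g_k=g_{k-2^j}+\Delta_{i(j)}(u_k,u_{k-2^j})$.
\ENDIF
\STATE Choose a symmetric matrix $H_k$ with $0\preceq H_k\preceq\gamma I$.
\STATE Set $s_k=-(H_k+\gamma I)^{-1}g_k$ and $u_{k+1}=u_k+s_k$.
\ENDFOR
\STATE Return $u_k$, with $k$ drawn uniformly from $\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

For problem~\eqref{eq:linear}, the samples that start an epoch are the unit
vectors $\sum_k\pm\sqrt{\lambda_k}\phi_k$, whose second moment matrix is
$\Sigma$. The matrix $H_k$ may depend on any information available at iteration
$k$. Our counts of solves refer to a choice that requires none, such as $H_k=0$.

\section{Complexity analysis}
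\label{sec:wcc}

We first bound the number of iterations of Algorithm~\ref{alg:main} for a
generic increment estimator. We then select the levels and count solves.

\subsection{Iteration complexity}
\label{subsec:iter}

\begin{assumption}
\label{as:est}
The following properties hold.
\begin{enumerate}[(i)]
\item The samples $\xi$ used at the start of an epoch satisfy
$\E\,\hJ(\cdot,\xi)=\hJ$, and each $\hJ(\cdot,\xi)$ is nonnegative with an
$L$-Lipschitz gradient.
\item For each $i\ge0$, the estimator $\Delta_i$ uses at most $2^{i+2}$ sample
gradients and fresh randomness, if any. Moreover, for all $u,u'$,
\[
  \E\|\Delta_i(u,u')-\nabla\hJ(u)+\nabla\hJ(u')\|^2\le\delta_i^2\|u-u'\|^2 .
\]
\end{enumerate}
\end{assumption}

A nonnegative function $f$ with an $L$-Lipschitz gradient satisfies
\begin{equation}
\label{eq:glaeser}
  \|\nabla f\|^2\le2Lf,
\end{equation}
as one sees by evaluating $f$ at $u-\nabla f(u)/L$. In particular, every point
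satisfies~\eqref{eq:epspt} if $\epsg^2\ge L$. From now on we assume
$\epsg^2\le L$. We measure the quality of the levels by
\[
  V:=\sum_j4^j\delta_{i(j)}^2\ \mbox{ if the $\Delta_i$ are unbiased},\qquad
  V:=\Big(\sum_j2^j\delta_{i(j)}\Big)^2\ \mbox{ otherwise}.
\]

The next two lemmas concern a single epoch. We number its iterations from $0$,
and take expectations conditionally on the history that produced its first
iterate. We let
\[
  e_k:=g_k-\nabla\hJ(u_k),\quad W_k:=\epsR^2+2\hJ(u_k),\quad
  S:=\sum_{k<q}\|s_k\|^2,\quad E:=\sum_{k<q}\|e_k\|^2 .
\]
By induction on $k$, the errors and the steps have finite second moments.

\begin{lemma}
\label{le:err}
Under Assumption~\ref{as:est}, we have $\E E\le2qLW_0/N_0+2V\,\E S$.
\end{lemma}

\begin{proof}
By~\eqref{eq:glaeser}, $\E\|e_0\|^2\le2L\hJ(u_0)/N_0\le LW_0/N_0$. Let $\hat e_l$
be the error in the increment computed at iteration $l$. Unrolling the recursion
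gives
\[
  e_k-e_0=\sum_je_k^{(j)},
\]
where $e_k^{(j)}=\hat e_l$ with $l=2^j\lfloor k/2^j\rfloor$ if the $j$th binary
digit of $k$ is one, and $e_k^{(j)}=0$ otherwise. Such an $l$ is an odd multiple
of $2^j$, so that
\[
  \E\|\hat e_l\|^2\le\delta_{i(j)}^2\,\E\|u_l-u_{l-2^j}\|^2
  \le2^j\delta_{i(j)}^2\sum_{l-2^j\le t<l}\E\|s_t\|^2 .
\]
For fixed $j$, these ranges of $t$ are disjoint, and each $l$ arises from $2^j$
values of $k$. Hence
\[
  \sum_{k<q}\E\|e_k^{(j)}\|^2\le4^j\delta_{i(j)}^2\,\E S .
\]
In the unbiased case, the $\hat e_l$ are martingale differences, and these
bounds add up. Otherwise, their square roots add up by Minkowski's inequality.
In both cases $\sum_k\E\|e_k-e_0\|^2\le V\,\E S$. We conclude with
$\|e_k\|^2\le2\|e_0\|^2+2\|e_k-e_0\|^2$.
\end{proof}

\begin{lemma}
\label{le:count}
Let Assumption~\ref{as:est} hold, with $V\le L^2/2$ and $q\le2L\epsg^{-2}$. The
expected number of indices $k<q$ for which $u_k$ violates~\eqref{eq:epspt} is at
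most
\[
  40L\epsg^{-2}\left(\tfrac52\,\E\ln(W_0/W_q)+6q/N_0\right).
\]
\end{lemma}

\begin{proof}
The choice of $s_k$ gives $g_k^\T s_k\le-\gamma\|s_k\|^2$ and
$\|\nabla\hJ(u_k)\|\le2\gamma\|s_k\|+\|e_k\|$. Since $\nabla\hJ$ is
$(\gamma/2)$-Lipschitz continuous, Young's inequality yields
\begin{align}
  W_{k+1}&\le W_k-\gamma\|s_k\|^2+2\|e_k\|^2/\gamma,\label{eq:up}\\
  W_{k+1}&\ge W_k-6\big(\gamma\|s_k\|^2+\|e_k\|^2/\gamma\big),\label{eq:down}\\
  \|\nabla\hJ(u_k)\|^2&\le5\gamma\big(\gamma\|s_k\|^2+\|e_k\|^2/\gamma\big).
  \label{eq:grad}
\end{align}
Define $D:=(\gamma S+E/\gamma)/W_0$. Lemma~\ref{le:err} gives
$\E E/\gamma\le qW_0/N_0+\gamma\,\E S/4$. Summing~\eqref{eq:up}, we obtain
\[
  \E W_q\le(1+2q/N_0)W_0-\tfrac{\gamma}{2}\,\E S .
\]
Using $1-t\le\ln(1/t)$, it follows that
\[
  \E D\le\frac{5\gamma\,\E S}{4W_0}+\frac{q}{N_0}
  \le\frac52\,\E\ln\frac{W_0}{W_q}+\frac{6q}{N_0}.
\]
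It remains to show that at most $40L\epsg^{-2}D$ iterates
violate~\eqref{eq:epspt}. If $D>1/12$, this follows from
$q\le12qD\le24L\epsg^{-2}D$. If $D\le1/12$, then $W_k\ge W_0/2$ throughout the
epoch by~\eqref{eq:down}. An iterate that violates~\eqref{eq:epspt} then
satisfies
\[
  \|\nabla\hJ(u_k)\|^2>2\epsg^2\hJ(u_k)>\epsg^2W_k/2\ge\epsg^2W_0/4 .
\]
By~\eqref{eq:grad}, the squared gradient norms sum to at most $5\gamma DW_0$, so
there are at most $20\gamma\epsg^{-2}D=40L\epsg^{-2}D$ such iterates.
\end{proof}

We now return to the global numbering of the iterates, and set
$\ell_R:=\ln(2+2\hJ(u_0)\epsR^{-2})$.

\begin{theorem}
\label{th:iter}
Under the assumptions of Lemma~\ref{le:count}, let
$N_0=\lceil4800L\epsg^{-2}\rceil$, and let $K$ be the least multiple of $q$ with
$K\ge2000L\epsg^{-2}\ell_R$. Then $K=\cO(L\epsg^{-2}\ell_R)$, and the output of
Algorithm~\ref{alg:main} satisfies~\eqref{eq:epspt} with probability at least
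$9/10$. The number of sample gradients is at most
\begin{equation}
\label{eq:cost}
  K\Big(N_0/q+2\sum_j2^{i(j)-j}\Big).
\end{equation}
\end{theorem}

\begin{proof}
We sum the bound of Lemma~\ref{le:count} over the $K/q$ epochs. The logarithms
telescope, and their sum is at most $\ell_R$ because $W_K\ge\epsR^2$. The
probability of failure is therefore at most
\[
  \frac{100L\ell_R}{\epsg^2K}+\frac{240L}{\epsg^2N_0}\le\frac1{10}.
\]
In each epoch, $q2^{-j-1}$ iterations use level $i(j)$, which
gives~\eqref{eq:cost}.
\end{proof}

\subsection{Number of solves}
\label{subsec:solves}

We begin with the choice of the levels. Let $a_i:=2^i\delta_i$.

\begin{lemma}
\label{le:levels}
Let $\Lambda=(\sum_i\sqrt{a_i})^2$ or, for unbiased estimators,
$\Lambda=\sqrt{\log_2q}\,\sum_ia_i$. If $\Lambda$ is finite, the levels can be
chosen so that
\[
  V\le L^2/2\qquad\mbox{and}\qquad\sum_j2^{i(j)-j}\le2+12\Lambda/L .
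\]
\end{lemma}

\begin{proof}
We may assume $\Lambda>0$. Set $w_i=L\sqrt{a_i}/(3\sqrt\Lambda)$ in the first
case, and $w_i=L/\sqrt{2\log_2q}$ in the second. Let $i(j)$ be the least $i$ such
that $2^j\delta_i\le w_i$. It exists because the $a_i$ are bounded.

In the first case, the numbers $2^j\delta_i$ with $i(j)=i$ sum to at most $2w_i$.
Hence $V\le(2\sum_iw_i)^2=4L^2/9$. In the second case, $V$ has $\log_2q$ terms,
each at most $L^2/(2\log_2q)$.

If $i(j)=i+1$, then $\delta_i>0$ and $2^{-j}<\delta_i/w_i$. Such indices $j$
contribute at most $4a_i/w_i$ to $\sum_j2^{i(j)-j}$, while those with $i(j)=0$
contribute at most $2$. In both cases,
$4\sum_{i:\delta_i>0}a_i/w_i\le12\Lambda/L$.
\end{proof}

For plain sampling, the $a_i$ grow like $2^{i/2}$. The next lemma shows that
they are summable for Algorithm~\ref{alg:inc}, whatever the distribution of the
load. It involves the quantity
\[
  \Lambda_\Sigma:=\Big(\sum_{l\ge0}\sqrt{2^l\lambda_{2^l}}\Big)^2 .
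\]

\begin{lemma}
\label{le:var}
Under Assumptions~\ref{as:L} and~\ref{as:nu}, Algorithm~\ref{alg:inc} is unbiased,
and Assumption~\ref{as:est} holds with
$\delta_i^2=\nu^22^{-i}\sum_{k>2^i}\lambda_k^2$. Moreover,
\[
  \sum_ia_i\le7\nu\qquad\mbox{and}\qquad
  \Big(\sum_i\sqrt{a_i}\Big)^2\le40\,\nu\Lambda_\Sigma .
\]
\end{lemma}

\begin{proof}
Part (i) of Assumption~\ref{as:est} holds because the samples are unit vectors
with second moment matrix $\Sigma$. Algorithm~\ref{alg:inc} evaluates $F$ at
$2^{i+1}$ loads, and thus uses $2^{i+2}$ sample gradients.

Let $\Gamma_m=\partial_mM(u)-\partial_mM(u')$, which is symmetric. Denoting the
signs in $\xi_t$ by $\sigma_k$, we have
\[
  F_m(\xi_t)=\sum_{k>N}\lambda_kF_m(\phi_k)
  +\sum_{N<k<l}\sigma_k\sigma_l\sqrt{\lambda_k\lambda_l}\,
  \phi_l^\T\Gamma_m\phi_k .
\]
The products $\sigma_k\sigma_l$ are centered and orthonormal, so the estimator
is unbiased. Since $\lambda_l\le\lambda_k$ for $l>k$, we also get
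\[
  \E\|F(\xi_t)-\E F(\xi_t)\|^2
  \le\sum_{k>N}\lambda_k^2\sum_m\|\Gamma_m\phi_k\|^2
  \le\nu^2\|u-u'\|^2\sum_{k>N}\lambda_k^2 .
\]
Averaging $N=2^i$ independent copies gives $\delta_i$.

Let now $\tau_l=2^l\lambda_{2^l}$. By monotonicity,
$\sum_l\tau_l\le2\tr\Sigma=2$ and
$\sum_{k>2^i}\lambda_k^2\le\sum_{l\ge i}2^{-l}\tau_l^2$. Consequently,
\[
  a_i\le\nu\sum_{l\ge i}2^{(i-l)/2}\tau_l,\qquad
  \sqrt{a_i}\le\sqrt\nu\sum_{l\ge i}2^{(i-l)/4}\sqrt{\tau_l}.
\]
We sum over $i$, and use $2/(1-2^{-1/2})\le7$ and $(1-2^{-1/4})^{-2}\le40$.
\end{proof}

We can now state our main upper bound.

\begin{theorem}
\label{th:upper}
Consider problem~\eqref{eq:pb} in the form~\eqref{eq:linear}, and let
Assumption~\ref{as:L} hold, with $\epsg^2\le L$. The parameters of
Algorithm~\ref{alg:main} can be chosen so that its output
satisfies~\eqref{eq:epspt} with probability at least $9/10$, at the following
cost.
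\begin{enumerate}[(i)]
\item Under Assumption~\ref{as:nu}, with increments from Algorithm~\ref{alg:inc},
the number of state and adjoint solves is
\[
  \cO\Big(\Big[L+\nu\min\big\{\Lambda_\Sigma,\sqrt{\log_2(2L\epsg^{-2})}\big\}
  \Big]\epsg^{-2}\ell_R\Big).
\]
\item Without Assumption~\ref{as:nu}, with increments obtained by plain sampling,
it is $\cO(L^{3/2}\epsg^{-3}\ell_R)$.
\end{enumerate}
The constants in $\cO(\cdot)$ are absolute.
\end{theorem}

\begin{proof}
For (i), take $q\in(L\epsg^{-2},2L\epsg^{-2}]$, so that $N_0/q=\cO(1)$. The claim
follows from Theorem~\ref{th:iter} and Lemmas~\ref{le:levels} and~\ref{le:var}.

For (ii), let $\Delta_i$ be the mean of $\nabla\hJ(u,\xi)-\nabla\hJ(u',\xi)$ over
$2^i$ samples. It is unbiased, with $\delta_i=L2^{-i/2}$. Take
$q\in(\sqrt L/\epsg,2\sqrt L/\epsg]$, and let $i(j)$ be the least $i$ with
$2^i\ge8\cdot2^{3j/2}\sqrt q$. Then
\[
  V\le\frac{L^2}{8\sqrt q}\sum_j2^{j/2}\le\frac{L^2}{2},\qquad
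  \sum_j2^{i(j)-j}\le16\sqrt q\sum_j2^{j/2}=\cO(q).
\]
Since $N_0/q=\cO(q)$ as well, Theorem~\ref{th:iter} gives the result.
\end{proof}

Part (ii) is the usual rate of variance reduction~\cite{SPIDER}, adapted to the
criterion~\eqref{eq:epspt}. If all loads in the support of $\xi$ are unit
vectors, it can be achieved by sampling those loads. In part (i), we have
$\Lambda_\Sigma\le12$ when $\Sigma=I/d$. The quantity $\Lambda_\Sigma$ is also
bounded independently of $d$ when $\lambda_k=\cO(k^{-1}\log^{-b}k)$ for some $b>2$.
In those cases, the bound has the same order in both tolerances as the
single-load bound of~\cite{OR}.

Theorem~\ref{th:iter} does not rely on the form~\eqref{eq:linear}. We record a
consequence for nonlinear constraints and random coefficients. Superposition is
then unavailable, and we replace it with a regularity condition of the kind used
for quasi-Monte Carlo methods~\cite{DKLNS,GVB}.

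\begin{corollary}
\label{co:nonlinear}
Consider problem~\eqref{eq:pb} with $\xi$ uniform on $[0,1]^d$. Let $\beta$ be a
positive sequence in $\ell^p$ with $0<p<1$. Suppose that, for all $u,u',\xi$ and
every multi-index $\alpha$, including $\alpha=0$,
\[
  \|\partial_\xi^\alpha(\nabla\hJ(u,\xi)-\nabla\hJ(u',\xi))\|
  \le L\,|\alpha|!\,\beta^\alpha\|u-u'\| .
\]
Then Algorithm~\ref{alg:main}, with suitable increments,
reaches~\eqref{eq:epspt} with probability at least $9/10$ using
$\cO(L\epsg^{-2}\ell_R)$ sample gradients. The constant depends only on $\beta$
and $p$.
\end{corollary}

\begin{proof}
By~\cite[Theorem 3.1]{DKLNS}, for each $N=2^{i+1}$ there is an $N$-point rule,
built from $\beta$, $p$ and $d$ alone, whose error is at most
$C_{\beta,p}N^{-1/p}$ for every scalar integrand $f$ with
$|\partial^\alpha f|\le|\alpha|!\,\beta^\alpha$ for all $\alpha$. Let $\Delta_i$ be
this rule applied to $\nabla\hJ(u,\cdot)-\nabla\hJ(u',\cdot)$. Testing against
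unit vectors gives $\delta_i\le C_{\beta,p}L2^{-i/p}$, so that
$(\sum_i\sqrt{a_i})^2=\cO(L)$. We conclude as for Theorem~\ref{th:upper}(i).
\end{proof}

\section{Lower complexity bounds}
\label{sec:lower}

We consider problems of the form~\eqref{eq:linear} in which everything but $A$ is
known, and two ways of accessing $A$.
\begin{itemize}
\item A \emph{general query} consists of a control $u$ and an arbitrary vector $w$.
It returns the value and all existing derivatives at $u$ of one of the maps
$A(\cdot)^{-1}w$, $A(\cdot)^{-\T}w$, $A(\cdot)w$ and $A(\cdot)^\T w$.
\item A \emph{scenario query} consists of a control $u$ and a load $\xi$ in the
support of the distribution. It returns the value and all existing derivatives at
$u$ of $y(\cdot,\xi)$.
\end{itemize}
A method chooses its queries and its output as measurable functions of the
previous answers and of a random seed. Since full Jacobians are returned at unit
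cost, both models cover Gauss-Newton and higher-order methods. In this section,
$C$ denotes absolute constants, and $\eta>0$ is smaller than an absolute constant.

\subsection{A family of hard problems}
\label{subsec:hard}

The load is uniform on the canonical basis $\mathbf e_1,\dots,\mathbf e_d$, where
$1000\le d\le\eta^{-2}$. We take $Z=0$ and
\begin{equation}
\label{eq:blockA}
  A(u)=\begin{bmatrix}I&0\\-T(u)&I\end{bmatrix},\qquad
  B=\begin{bmatrix}I\\0\end{bmatrix},\qquad P=\begin{bmatrix}0&I\end{bmatrix},
\end{equation}
so that it suffices to specify $T$ and $\varrho$. A general query then amounts to
one product with $T(\cdot)$ or $T(\cdot)^\T$.

The control consists of $N_sN_g$ blocks $u_j\in\R^{n_b}$, called \emph{gates}.
They are grouped into $N_s$ consecutive \emph{stages} $I_1,\dots,I_{N_s}$ of $N_g$
gates each, and $j_l$ denotes the last gate of stage $l$. We set $r_l=2^{-l}$,
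and $v_j=u_j/r_l$ for $j\in I_l$. Each gate hides a direction that takes many
queries to find, and each stage halves the residual.

\paragraph{Random data.}
For each gate $j$ and each $m\le n_b$, we draw an independent $d\times d$ matrix
$G_{j,m}$. In the \emph{full case}, it is the symmetric part of a matrix with
independent standard Gaussian entries. In the \emph{diagonal case}, it is diagonal
with independent standard Gaussian entries. We define
\[
  \cG_j[h]=\eta\sqrt{d/n_b}\,\sum_mh_mG_{j,m},\qquad
  z_j=\frac{(\tr G_{j,m})_{m\le n_b}}{\sqrt{n_bd}},\qquad
  \theta_j=\frac{z_j}{\|z_j\|}.
\]
Thus $z_j\sim\mathcal N(0,I/n_b)$ and $\tr\cG_j[h]/d=\eta\,z_j^\T h$. Let
$\mathcal E$ be the event that, for all $j$ and all $Y\in\R^{d\times d}$,
\begin{equation}
\label{eq:event}
  \tfrac12\le\|z_j\|\le2,\qquad
  \sum_m\tr(G_{j,m}Y)^2\le2n_b\|Y\|_F^2 .
\end{equation}
Since $\E\tr(G_{j,m}Y)^2\le\|Y\|_F^2$, the law of large numbers shows that
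$\mathbb P(\mathcal E)\to1$ as $n_b\to\infty$, the other parameters being fixed.

\paragraph{The operator.}
We fix three smooth functions of one variable:
\begin{itemize}
\item $\psi$ is nondecreasing, vanishes on $(-\infty,1/4]$, and equals $2t-3/4$ for
$t\ge1/2$;
\item $\pi$ has values in $[0,1]$, vanishes on $(-\infty,1/2]$, and equals $1$ on
$[3/4,\infty)$;
\item $\chi$ has values in $[0,1]$, equals $1$ on $(-\infty,1/10]$, and vanishes on
$[1/5,\infty)$.
\end{itemize}
The map $b(v)=\chi(\|v\|^2/40)v$ is the identity for $\|v\|\le2$. It satisfies
$\|b\|\le3$, and its first two derivatives are bounded by $C$. The progress at gate
$j$ is $x_j=\theta_j^\T b(v_j)\in[-3,3]$. For $j\in I_l$, we set
\[
  \omega_j=\chi\Big(\pi(x_j)^2+\sum_k(1-\pi(x_k))^2\Big),
\]
where $k$ ranges over the gates of $I_l$ that precede $j$, together with $j_{l-1}$
if $l>1$. On the support of $\omega_j$, we have $\pi(x_j)<1/2$ and $\pi(x_k)>1/2$ for
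those $k$. Within a stage, the $\omega_j$ therefore have disjoint supports. The
argument of $\chi$ has a diagonal Hessian in $x$ bounded by $C$, and its gradient is
bounded by $C$ on the support. Hence the first two derivatives of $\omega_j$, in
$x$ or in $v$, are bounded by $C$.

It follows that there is an absolute constant $\alpha\ge1$ which bounds, on
$\mathcal E$, every partial derivative in $x$ of
$\sum_{j\in I_l}\|z_j\|\omega_jx_j$. We take $N_g=\lfloor1/(24\alpha\eta)\rfloor$,
and define
\[
  T_l=\Big(1-\eta\alpha\sum_{j\in I_l}\psi(x_j)\Big)I
  -\sum_{j\in I_l}\omega_j\,\cG_j[b(v_j)],\qquad
  \zeta_l=1-\psi(x_{j_l}).
\]
The matrix $T(u)$ is obtained by stacking the blocks $r_l\zeta_lT_l$. Note that
\[
  t_l:=\frac{\tr T_l}{d}=1-\eta\Phi_l,\qquad
  \Phi_l:=\sum_{j\in I_l}\big(\alpha\psi(x_j)+\|z_j\|\omega_jx_j\big).
\]
Since $0\le\psi\le6$ on $[-3,3]$, we have $|\zeta_l|\le5$ and, on $\mathcal E$,
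$t_l\in[1/2,3/2]$.

\paragraph{The regularization.}
The residual $\varrho$ has one component $\sqrt\mu\,r_l\,\varphi(\|v_j\|-1)$ for each
gate $j\in I_l$. Here $\mu\ge1$ is an absolute constant chosen in the proof of
Lemma~\ref{le:nostat}. The function $\varphi$ is smooth and convex, vanishes on
$(-\infty,0]$, and satisfies $\varphi'=1$ on $[\delta,\infty)$ and
$\varphi''\le2/\delta$, with $\delta=2^{-N_s-1}/\sqrt{\mu N_g}$.

\begin{lemma}
\label{le:smooth}
On $\mathcal E$, we have $\hJ(0)\le1$ and $\|T\|\le C$. Assumptions~\ref{as:L}
and~\ref{as:nu} hold with $L\le C$ and $\nu\le C\bar\kappa$, where
$\bar\kappa=\max\{1,\eta d\}$ in the full case and $\bar\kappa=1$ in the diagonal
case.
\end{lemma}

\begin{proof}
At $u=0$, we have $T_l=I$, $\zeta_l=1$ and $\varrho=0$, so that
$2\hJ(0)=\sum_lr_l^2\le1$. By duality, \eqref{eq:event} gives
\begin{equation}
\label{eq:frob}
  \|\cG_j[h]\|_F\le\eta\sqrt{2d}\,\|h\|\le\sqrt2\,\|h\| .
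\end{equation}
Applying~\eqref{eq:event} to $Y=w\mathbf e_k^\T$ and summing over $k$, we get
$\sum_m\|G_{j,m}w\|^2\le2n_bd\|w\|^2$. In the diagonal case, the choice
$Y=\mathbf e_k\mathbf e_k^\T$ improves this bound to $2n_b\|w\|^2$. In both cases,
$\|\cG_j\|_\rc\le\sqrt2\,\bar\kappa$.

Consider $S_l=\zeta_lT_l$ as a function of $v$. The scalar
$\eta\alpha\sum_{j\in I_l}\psi(x_j)$ and its first two derivatives are bounded by
$C$, since $\eta\alpha N_g\le1$. Locally, at most one $\omega_j$ of the stage is
nonzero. The product rule, \eqref{eq:rc} and~\eqref{eq:frob} thus show that, for unit
vectors $h,h'$,
\[
  \|S_l\|+\|S_l'[h]\|+\|S_l''[h,h']\|\le C,\qquad
  \|S_l'\|_\rc+\|S_l''[h,\cdot]\|_\rc\le C\bar\kappa .
\]
In particular, $\|T\|\le C$. Moreover,
\[
  (S_l^2)''[h,\cdot]=S_l''[h,\cdot]S_l+S_l'S_l'[h]+S_l'[h]S_l'+S_lS_l''[h,\cdot].
\]
Hence $\|(S_l^2)''[h,h']\|\le C$ and $\|(S_l^2)''[h,\cdot]\|_\rc\le C\bar\kappa$.

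We have $M=\sum_lr_l^2S_l^2$, and the $l$th term depends only on the gates in
$I_l\cup\{j_{l-1}\}$. Passing from $v$ to $u$ multiplies its second derivative by
at most $r_l^{-2}$. Terms whose indices have the same parity depend on disjoint
sets of gates, so the bounds carry over to $M$ with a factor $2$. Finally,
$(\varphi^2)''\le6$ and $\varphi(t-1)\varphi'(t-1)\le t$ for $t\ge0$, which shows that
$\|\nabla^2J_\varrho\|\le C\mu$.
\end{proof}

\begin{lemma}
\label{le:nostat}
There is an absolute constant $c_1>0$ such that, on $\mathcal E$, every $u$ with
$x_{N_sN_g}<1/4$ satisfies
\[
  \|\hat R(u)\|\ge2^{-N_s-1}\qquad\mbox{and}\qquad
  \|\nabla\hJ(u)\|\ge c_1\eta\|\hat R(u)\| .
\]
\end{lemma}

\begin{proof}
We write $f:=2\hJ=f_0+f_1+f_2$, where
\[
  f_0=\sum_lr_l^2\zeta_l^2t_l^2,\qquad
  f_1=\sum_lr_l^2\zeta_l^2\,\frac{\|T_l-t_lI\|_F^2}{d},\qquad
  f_2=\|\varrho\|^2 .
\]
As $\zeta_{N_s}=1$, we have $f_0\ge4^{-N_s-1}$, which is the first claim.
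By~\eqref{eq:frob}, the function $\|T_l-t_lI\|_F^2/d$ and its gradient in $v$ are
bounded by $C\eta^2$. For $j\in I_l$, we use the scaled gradient
$\nabla_j:=r_l^{-1}\nabla_{u_j}=r_l^{-2}\nabla_{v_j}$.

\emph{Step 1: one gate.} The bounds on $S_l$ show that $\|\nabla_j(f_0+f_1)\|$ is at
most an absolute constant, which does not involve $\mu$. We choose $\mu$ to be this
constant plus one. If $\|v_j\|\ge2$, then $\|\nabla_jf_2\|\ge\mu$, and thus
$\|\nabla_jf\|\ge1$.

If $\|v_j\|<2$, then $x_j=\theta_j^\T v_j$ and
\[
  \nabla_j(f_0+f_2)=\tau v_j-\beta_j\theta_j,\qquad
  \beta_j:=-r_l^{-2}\,\partial f_0/\partial x_j ,
\]
where $\tau\ge0$, and $\tau=0$ unless $\|v_j\|>1$. We claim that
\begin{equation}
\label{eq:gate}
  \|\nabla_j(f_0+f_2)\|\ge|\beta_j|/3\qquad
  \mbox{whenever }\ \beta_j\,(7/8-x_j)\ge0\ \mbox{ and }\ x_j\ne7/8 .
\end{equation}
Indeed, if $x_j<7/8$, then $\beta_j\ge0$. Either $\tau=0$, or the angle between $v_j$
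and $\theta_j$ has cosine at most $7/8$, and the claim follows. If $x_j>7/8$, then
$\beta_j\le0$, and the inner product with $\theta_j$ is at least $|\beta_j|$.

\emph{Step 2: finished stages.} Call stage $l$ finished if $x_{j_l}>3/4$, and let
$j=j_l$ for such a stage. Stage $l+1$ is locally independent of $v_j$. Hence
$\beta_j=\zeta_l(4t_l^2+\cO(\eta))$ and $\|\nabla_jf_1\|\le C\eta^2|\zeta_l|$. Here
$4t_l^2\ge1$ and $\zeta_l=2(7/8-x_j)$. For small $\eta$, Step~1 yields
\begin{equation}
\label{eq:finished}
  \|\nabla_{u_{j_l}}f\|\ge r_l|\zeta_l|/7 .
\end{equation}

\emph{Step 3: the first unfinished stage.} Let $l^*$ be this stage, which exists by
assumption, and note that $\zeta_{l^*}\ge1/4$. Let $j$ be its first gate with
$x_j\le3/4$. If $x_j\ge1/2$, then
$\partial\Phi_{l^*}/\partial x_j\ge2\alpha-\alpha\ge1$. If $x_j<1/2$, then
$\omega_j=1$ locally and the other $\omega_k$ of the stage vanish, so that
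$\partial\Phi_{l^*}/\partial x_j\ge\|z_j\|\ge1/2$. In both cases, the factor
$t_{l^*}^2$ contributes at least $\eta/32$ to $\beta_j$.

Other contributions arise only if $j=j_{l^*}$. That of $\zeta_{l^*}^2$ is nonnegative,
and it is at least $1/4$ when $x_j\ge1/2$. That of the next stage is $\cO(\eta)$, and
it vanishes when $x_j\le1/2$. Thus $\beta_j\ge\eta/32$. Since
$\|\nabla_jf_1\|\le C\eta^2$, Step~1 gives, for small $\eta$,
\begin{equation}
\label{eq:unfinished}
  \|\nabla_{u_j}f\|\ge\eta\,r_{l^*}/100 .
\end{equation}

\emph{Step 4: conclusion.} The bounds~\eqref{eq:finished} and~\eqref{eq:unfinished}
concern distinct gates. Therefore,
\[
  f_0+f_1\le C\Big(\sum_{l<l^*}r_l^2\zeta_l^2+r_{l^*}^2\Big)
  \le C\eta^{-2}\|\nabla f\|^2 .
\]
For each gate, either $\varphi\le\delta$ or $\varphi'=1$. Hence
\[
  f_2\le\|\nabla f_2\|^2+\mu N_g\delta^2\le\|\nabla f_2\|^2+f_0 .
\]
The function $f_0+f_1=\tr M/d$ is nonnegative with a $C$-Lipschitz gradient, so
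\eqref{eq:glaeser} gives $\|\nabla f_2\|^2\le2\|\nabla f\|^2+C(f_0+f_1)$. Altogether,
$f\le C\eta^{-2}\|\nabla f\|^2$, which is the second claim.
\end{proof}

\subsection{Number of queries}
\label{subsec:queries}

We now show that each gate withstands $N_q:=\lfloor d/1000\rfloor$ queries.

\begin{lemma}
\label{le:info}
Consider a method that makes fewer than $N_sN_gN_q$ general queries in the full
case, or fewer than $N_sN_gN_q$ scenario queries in the diagonal case. As
$n_b\to\infty$, the probability that its output satisfies $x_{N_sN_g}<1/4$ tends to
one.
\end{lemma}

\begin{proof}
We treat the output as one more query, add dummy queries if needed, and split the
run into $N_sN_g$ phases of $N_q$ queries. Let $T^{(i)}$ be defined like $T$, but
with $\psi(x_j)$ and $\pi(x_j)$ replaced by zero for all $j\ge i$. Then $\omega_j=0$
for $j>i$, and $T^{(i)}=T$ near any point at which $x_j<1/4$ for all $j\ge i$.

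Consider the simulated run in which the queries of phase $i$ are answered using
$T^{(i)}$. It suffices to show that, with probability tending to one, each of its
queries in phase $i$ has $x_j<1/4$ for all $j\ge i$. Indeed, the simulated run and
the true run then coincide. As $\|z_j\|\to1$ in probability, it is enough to check
that $z_j^\T b(v_j)<1/8$.

An answer in phase $i$ is determined by the matrices of the gates $j<i$, and by the
products $(G_{i,m}w)_{m\le n_b}$ for one vector $w\in\R^d$. We reveal all this
information to the method. For $j>i$, the vector $z_j$ is independent of the history,
so $z_j^\T b(v_j)$ is conditionally a centered Gaussian with variance at most
$9/n_b$.

It remains to treat $j=i$. By orthogonalizing and adding vectors if needed, we may
assume that the phase reveals the products with orthonormal vectors
$w_1,\dots,w_{N_q}$, chosen adaptively. In the diagonal case, these are distinct
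coordinate vectors. The law of $G_{i,m}$ is invariant under orthogonal conjugation
in the full case, and under permutations of the coordinates in the diagonal case.
Moreover, its first column is independent of the remaining principal block. By
induction on $t$, as in~\cite{SER}, two facts follow.
\begin{itemize}
\item The numbers $w_t^\T G_{i,m}w_t$ are independent standard Gaussians.
\item Given the history of the phase, the compressions of the $G_{i,m}$ to
$\{w_1,\dots,w_{N_q}\}^\perp$ are independent matrices of the same type, of size
$d-N_q$.
\end{itemize}
Splitting each trace accordingly, we obtain $z_i=z'+z''$. The vector $z'$ has law
$\mathcal N(0,\frac{N_q}{n_bd}I)$. The vector $z''$ is independent of the history and
has law $\mathcal N(0,\frac{d-N_q}{n_bd}I)$. Hence, for every query of the phase,
\[
  z_i^\T b(v_i)\le3\|z'\|+|b(v_i)^\T z''| .
\]
In probability, the right-hand side tends to $3\sqrt{N_q/d}<1/8$. A union bound over
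the queries and the gates, whose number does not depend on $n_b$, ends the proof.
\end{proof}

Given an absolute constant $C_0$ and $\kappa\ge1$, let $\cP(\kappa)$ be the class of
problems~\eqref{eq:linear}, in any dimension, that satisfy Assumptions~\ref{as:L}
and~\ref{as:nu} with $L=C_0$ and $\nu=C_0\kappa$, and for which $\hJ(0)\le1$.

\begin{theorem}
\label{th:lower}
There exist absolute constants $c_0,C_0>0$ such that the following holds for all
$\epsg\le c_0$, $\epsR\le1/8$ and $\kappa\ge1$.
\begin{enumerate}[(i)]
\item For every randomized method that makes at most
\[
  c_0\min\{\kappa,\epsg^{-1}\}\,\epsg^{-2}\ln\epsR^{-1}
\]
general queries, there is a problem in $\cP(\kappa)$ on which its output
satisfies~\eqref{eq:epspt} with probability at most $1/10$.
\item For every randomized method that makes at most $c_0\,\epsg^{-3}\ln\epsR^{-1}$
scenario queries, there is such a problem in $\cP(1)$.
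\end{enumerate}
In both cases, the load is uniform on the canonical basis, and the condition number
of $A(u)$ is bounded by an absolute constant.
\end{theorem}

\begin{proof}
Set $\eta=2\epsg/c_1$, and let $N_s$ be the largest integer with $2^{-N_s-1}>\epsR$.
Then $N_s\ge\frac13\log_2\epsR^{-1}$. For (i), we use the full case with
$d=\lfloor\min\{\kappa/\eta,\eta^{-2}\}\rfloor$. For (ii), we use the diagonal case
with $d=\lfloor\eta^{-2}\rfloor$. If $c_0$ is small enough, then $d\ge1000$ and the
number of queries is less than $N_sN_gN_q$.

On $\mathcal E$, Lemma~\ref{le:smooth} shows that the problem belongs to the stated
class, and that the matrix~\eqref{eq:blockA} is well conditioned. By
Lemma~\ref{le:nostat}, any point with $x_{N_sN_g}<1/4$ violates~\eqref{eq:epspt}.
Lemma~\ref{le:info} then shows that, for $n_b$ large enough, the probability that
$\mathcal E$ holds and the method fails is at least $9/10$. This probability is an
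average over the matrices $G_{j,m}$, so some realization in $\mathcal E$ has the
required property.
\end{proof}

Combining Theorems~\ref{th:upper} and~\ref{th:lower} gives the result announced
in~\eqref{eq:headline}.

\begin{corollary}
\label{co:tight}
Let $\epsg\le c_0$, $\epsR\le1/8$ and $\kappa\ge1$, and consider the worst-case number
of queries needed to reach~\eqref{eq:epspt} with probability $9/10$.
\begin{enumerate}[(i)]
\item On the problems of $\cP(\kappa)$ with $\Lambda_\Sigma\le12$, the number of general
queries is $\Theta(\min\{\kappa,\epsg^{-1}\}\,\epsg^{-2}\log\epsR^{-1})$. On the whole
class, it is larger by a factor $\cO(\sqrt{\log\epsg^{-1}})$ at most.
\item On the problems of $\cP(1)$ whose load is uniform on the canonical basis, the
number of general queries is $\Theta(\epsg^{-2}\log\epsR^{-1})$, and the number of
scenario queries is $\Theta(\epsg^{-3}\log\epsR^{-1})$.
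\end{enumerate}
\end{corollary}

Taking $\kappa=\epsg^{-1}$ shows that Assumption~\ref{as:nu} cannot be dropped from
Theorem~\ref{th:upper}(i). Lower bounds for sampling methods on generic objectives
appear in~\cite{ACDFSW,PTJ}. The point of part (ii) is that the cubic order persists
on a class for which superposition achieves the quadratic one.

\section{Illustration on an elliptic problem}
\label{sec:ex}

We first give a sufficient condition for Assumption~\ref{as:nu} in terms of the
constraint.

\begin{proposition}
\label{prop:suff}
Suppose that $\|B\|$, $\|P\|$, $\|Z\|$, $\|A(u)^{-1}\|$ and $\|A'(u)\|_\rc$ are bounded
by $C_A$, and that $\|A'(u)-A'(u')\|_\rc\le C_A\|u-u'\|$. Then Assumption~\ref{as:nu}
holds with $\nu$ depending only on $C_A$. If $\varrho(u)=\sqrt\alpha\,u$, one may take
$L=\nu/2+\alpha$ in Assumption~\ref{as:L}.
\end{proposition}

\begin{proof}
By~\eqref{eq:rc}, the map $A$ is Lipschitz continuous. Therefore $A^{-1}$ and $T$ are
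bounded and Lipschitz continuous. Using~\eqref{eq:rc} again,
$T'=-PA^{-1}A'A^{-1}B$ is bounded and Lipschitz continuous in $\|\cdot\|_\rc$. The same
then holds for $M'=T'^{\T}T+T^\T T'$. Finally, $\|F(w)\|\le\frac\nu2\|u-u'\|$ for every
unit vector $w$.
\end{proof}

Consider now the identification of a diffusion coefficient on a bounded domain
$\mathcal D$, with constraint
\[
  -\nabla\cdot\Big(a\Big(\sum_mu_m\Psi_m(x)\Big)\nabla y\Big)=f
  \ \mbox{ in }\mathcal D,\qquad y=0\ \mbox{ on }\partial\mathcal D .
\]
The function $a$ is twice continuously differentiable, with $a\ge a_0>0$ and bounded
first and second derivatives. A fixed bounded observation of $y\in H_0^1(\mathcal D)$
is compared with data $z$. The load is the pair $(f,z)$, and we only require that
$\E(\|f\|_{H^{-1}}^2+\|z\|^2)$ be finite. We assume that the control norm dominates the
$L^\infty$ norm, in the sense that
\begin{equation}
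\label{eq:linf}
  \Big\|\sum_mu_m\Psi_m\Big\|_{L^\infty}\le c_\Psi\|u\|\qquad\mbox{for all }u .
\end{equation}
This is the usual way of making the operator Lipschitz continuous in $u$. It holds,
for instance, for any orthonormal system of a Sobolev space that embeds in $L^\infty$.
It does not hold uniformly in the mesh for $L^2$-orthonormal systems.

The key observation is that~\eqref{eq:linf} is equivalent to
$\sum_m\Psi_m(x)^2\le c_\Psi^2$ almost everywhere. Take any conforming Galerkin
discretization, with a basis that is orthonormal for $\int\nabla y\cdot\nabla y'$. The
matrices $\partial_mA(u)$ are symmetric. If $y_w$ is the function with coordinates $w$,
then
\[
  \sum_m\|\partial_mA(u)w\|^2
  \le\|a'\|_\infty^2\int_{\mathcal D}\sum_m\Psi_m^2\,|\nabla y_w|^2
  \le\|a'\|_\infty^2c_\Psi^2\|w\|^2 .
\]
The same computation gives
$\|A'(u)-A'(u')\|_\rc\le\|a''\|_\infty c_\Psi^2\|u-u'\|$, and we have
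$\|A(u)^{-1}\|\le1/a_0$. Proposition~\ref{prop:suff} therefore applies, and the
Frobenius condition requires nothing beyond~\eqref{eq:linf}. With Tikhonov
regularization, the bound of Theorem~\ref{th:upper}(i) holds with $L$ and $\nu$
independent of the mesh, of the number of controls and of the number of experiments.

\section{Conclusion}
\label{sec:conc}

We studied least-squares problems with an implicit constraint that is linear in the
state and subject to many or random loads. When the second moment matrix is known and
a Lipschitz condition holds in Frobenius norm, superposing loads brings the number of
solves down to the single-load order, up to the square root of a logarithm. Our lower
bounds show that this order is optimal in both tolerances and in the Lipschitz
constant, and that it is out of reach for methods that sample one scenario at a time.

Several questions remain. We do not know whether the factor $\sqrt{\log\epsg^{-1}}$ is
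necessary for borderline spectra. Our method uses the values of $L$ and $\nu$, its
constants are not optimized, and we have not tested it numerically. The lower bounds
require a large number of controls and assume no uniform bound on derivatives of order
three or more. Finally, superposition relies on an observation operator shared by all
loads, which leaves open the case of receivers that move with the source.

\end{document}
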